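\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\act}[1]{\mathsf{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\title{On the Exact Horizon Dependence of Policy Mirror Descent with\\
Temporal Difference Evaluation and Adaptive Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy mirror descent with one-step temporal difference evaluation (TD-PMD) is known to return an $\eps$-optimal last policy from $\tilde O(|\calS||\calA|H^7\eps^{-2})$ samples of a generative model, where $H=1/(1-\gamma)$. The corresponding bound for Monte Carlo evaluation has $H^8$ in place of $H^7$. Both results assume fixed batch sizes and an adaptive step size rule, and both proofs treat the sampling errors as adversarial. We show that, under these assumptions, neither exponent can be lowered. For large $H$, small $\eps$ and sufficiently many states, the worst-case sample complexities on two-action MDPs are $\tilde\Theta(|\calS|H^7\eps^{-2})$ and $\tilde\Theta(|\calS|H^8\eps^{-2})$. This holds for every mirror map and every choice of step sizes that the rule allows. The factor $H$ saved by TD evaluation is therefore a true separation between the two algorithms. The main construction is a tabular MDP on which fresh, unbiased sampling noise is amplified by $H^2$, even when TD-PMD starts from the optimal value function.
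\end{abstract}

\section{Introduction}

A discounted Markov decision process (MDP) consists of finite sets of states $\calS$ and actions $\calA$, a transition kernel $P$, a reward $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. The value of a policy $\pi$ is
\[
V^\pi(s)=\E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s,\ \pi\Big].
\]
A policy is $\eps$-optimal if $\|V^*-V^\pi\|_\infty\le\eps$, where $V^*$ is the optimal value. We write $H=1/(1-\gamma)$ for the effective horizon.

Policy mirror descent (PMD) \cite{Lan,Xiao} searches for such a policy through the update
\begin{equation}\label{eq:pmd}
\pi_{k+1}(\cdot|s)=\arg\max_{p\in\Delta(\calA)}\big\{\eta_k\langle p,\hQ^k(s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\}.
\end{equation}
Here $\eta_k>0$ is a step size, $D_h$ is the Bregman divergence of a mirror map $h$, and $\hQ^k$ is an estimate of the action values. In Monte Carlo PMD (MC-PMD), $\hQ^k$ is an average over rollouts of $\pi_k$. In TD-PMD, analyzed by Liu, Li and Wei \cite{LLW}, it comes from a critic $V^k$ that receives one temporal difference (TD) backup per iteration.

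\subsection{Motivation and contributions}

With adaptive step sizes, the last policy of MC-PMD is $\eps$-optimal after $\tilde O(|\calS||\calA|H^8\eps^{-2})$ samples \cite{JPR}. Under the same rule, TD-PMD needs at most $\tilde O(|\calS||\calA|H^7\eps^{-2})$ samples \cite{LLW}. Both proofs bound each estimation error by $\delta$ with Hoeffding's inequality, and then bound the policy loss by $O(H^2\delta)$ for arbitrary errors of that size.

One might expect these bounds to be loose. The actual errors are unbiased and are redrawn in every iteration. Variance-sensitive arguments often remove powers of $H$, and the minimax exponent is only $3$ \cite{AMK}. Moreover, comparing two upper bounds does not show which algorithm is more efficient. This leads to the following questions.
\begin{quote}\it
Can a sharper analysis lower the exponent $7$ of TD-PMD? Is its advantage over Monte Carlo evaluation real?
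\end{quote}
We settle both for the algorithms as they are specified in \cite{LLW,JPR}.
\begin{quote}\it
With fixed batch sizes and the adaptive step size rule, the worst-case horizon exponents of TD-PMD and MC-PMD are exactly $7$ and $8$.
\end{quote}
All results below concern two-action MDPs, with $H$ above an absolute constant and $\eps\le1$.

\paragraph{Batch size lower bound for TD-PMD.}
Suppose that TD-PMD runs for at least $4\lceil H\rceil$ iterations, and that its last $3\lceil H\rceil$ updates are within $\eps/H^2$ of greedy. We show that it needs $\Omega(H^6\eps^{-2})$ samples per state--action pair \emph{per iteration}, whatever the initialization (Theorem~\ref{thm:td}). The hard MDP has at most $H^4$ states, and $O(H\log H)$ states if the two batch sizes of the algorithm are equal. In the latter case $O(\log H)$ states suffice for runs of at most $H^2$ iterations, provided that all updates are nearly greedy and we may choose the initial critic (Proposition~\ref{prop:small}).

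\paragraph{Batch size lower bound for MC-PMD.}
Under the same condition on the updates, MC-PMD needs $\Omega(H^6\eps^{-2})$ rollouts per pair per iteration, once the number of iterations and the rollout length are at least $15\lceil H\rceil$ (Theorem~\ref{thm:mc}). This requires a different construction.

\paragraph{Exact sample complexities.}
Under the adaptive rule, and for small $\eps$, the side conditions above hold for every choice of parameters that guarantees $\eps$-optimality. For $|\calS|\ge H^4+H\log(1/\eps)$ we obtain lower bounds that match \cite{LLW,JPR} up to logarithmic factors (Theorem~\ref{thm:main}). In particular, the worst-case cost of MC-PMD exceeds that of TD-PMD by a factor $\Omega(H/\log|\calS|)$.

\subsection{Related works}

\paragraph{Sample complexity of PMD.}
Xiao \cite{Xiao} proved an $H^8$ bound that involves a distribution mismatch coefficient, and raised the problem of reducing the dependence on both quantities. Johnson, Pike-Burke and Rebeschini \cite{JPR} removed the coefficient with adaptive step sizes. They also showed that the rate $\gamma^k$ is optimal for exact PMD, and Proposition~\ref{prop:iter} adapts this to sampled estimates. TD-PMD has since been studied with Markovian data \cite{LCLW} and with regularization \cite{CLSW}. Better horizon dependence is known for other schedules or other algorithms. Examples include stochastic PMD with average-iterate guarantees \cite{Lan}, mirror descent value iteration \cite{Kozuno}, and natural policy gradient in finite-horizon MDPs \cite{BK}. Our bounds do not apply to those methods. For the two algorithms studied here, the best earlier sample lower bound that we know is the minimax one; see Table~\ref{tab}.

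\begin{table}[ht]
\centering
\caption{Exponent of $H$ in the last-iterate sample complexity, with adaptive step sizes and fixed batch sizes.}\label{tab}
\begin{tabular}{lccc}
\toprule
Algorithm & Upper bound & Earlier lower bound & Lower bound in this paper\\
\midrule
MC-PMD & $8$ \cite{JPR} & $3$ \cite{AMK} & $8$\\
TD-PMD & $7$ \cite{LLW} & $3$ \cite{AMK} & $7$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tightness of error propagation.}
With errors chosen by an adversary, the factor $H^2$ is tight for policy iteration \cite[Example~6.4]{BT}, value iteration \cite{SL} and modified policy iteration \cite{LS}. These examples place an error of a prescribed sign at a prescribed state in every iteration. We borrow from them, and from \cite{SY}, the self-loop that repeats one wrong decision $H$ times. Xi and Xie \cite{XX} recently showed that sampling error can make the classical guarantee for last-iterate fitted Q-iteration tight. Their example uses function approximation and reuses one offline data set. Our MDPs are tabular, and every batch is new. Another algorithm-specific lower bound is the tight exponent $4$ for value estimation by Q-learning \cite{LCCWC}.

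\paragraph{Double estimators.}
TD-PMD selects actions with one batch and evaluates them with another. It is thus a double estimator in the sense of van Hasselt \cite{vH}. Ren et al.\ \cite{Ren} observed that the mean update of such an estimator can have several fixed points. Their two-state example, in which continuing is slightly better than stopping, is the closest precursor of one layer of our amplifier. They do not derive a sample complexity lower bound. We make two such regimes persist with high probability under the actual sampling noise, and arrange for consecutive iterates to fall into different regimes.

\subsection{Outline of this paper}
Section~\ref{sec:prelim} describes the algorithms and a building block used throughout. Sections~\ref{sec:td} and~\ref{sec:mc} give the batch size lower bounds, and Section~\ref{sec:total} deduces the sample complexities. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

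\section{Preliminary}\label{sec:prelim}

\paragraph{The two algorithms.}
As in \cite{LLW}, $h$ is of Legendre type. Its domain contains the simplex $\Delta(\calA)$, and the relative interior of the domain meets the simplex. The initial policy $\pi_0$ has full support. Iterations are numbered $k=0,\dots,T-1$, and the output is $\pi_T$. Given the past, all samples in a batch are independent, including those drawn at different states.

TD-PMD \cite[Algorithm~2]{LLW} starts from a vector $V^0$. Iteration $k$ has three steps.
\begin{enumerate}
\item \emph{Selection batch.} For each $(s,a)$, draw $s'_1,\dots,s'_{M_Q}\sim P(\cdot|s,a)$ and set
\[
\hQ^k(s,a)=\frac1{M_Q}\sum_i\big[r(s,a)+\gamma V^k(s_i')\big].
\]
\item \emph{Policy update.} Compute $\pi_{k+1}$ by \eqref{eq:pmd}.
\item \emph{Evaluation batch.} For each $s$, draw $M_V$ pairs $a_i\sim\pi_{k+1}(\cdot|s)$, $s_i'\sim P(\cdot|s,a_i)$ and set
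\[
V^{k+1}(s)=\frac1{M_V}\sum_i\big[r(s,a_i)+\gamma V^k(s_i')\big].
\]
\end{enumerate}
MC-PMD \cite[Section~5]{JPR} draws $M$ rollouts of $\pi_k$ of length $L$ from each $(s,a)$. It takes $\hQ^k(s,a)$ to be the average of the returns $\sum_{t<L}\gamma^tr(s_t,a_t)$, and then applies \eqref{eq:pmd}. The two algorithms use $T|\calS|(|\calA|M_Q+M_V)$ and $T|\calS||\calA|ML$ samples, respectively.

\paragraph{Step sizes.}
Let $\widehat\pi_k$ be greedy for $\hQ^k$. The adaptive rule with parameter $c>0$ is
\begin{equation}\label{eq:rule}
\eta_k\ \ge\ \frac{\max_sD_h(\widehat\pi_k(\cdot|s),\pi_k(\cdot|s))}{c\,\gamma^{2k+1}}.
\end{equation}
The step size may depend on everything observed up to $\hQ^k$. Theorem~4.3 of \cite{LLW} gives the following guarantee, with an absolute constant $C$. If \eqref{eq:rule} holds, $\|V^0\|_\infty\le H$ and $M_Q,M_V\ge CH^2\delta^{-2}\log(4T|\calS||\calA|/\alpha)$, then with probability at least $1-\alpha$ TD-PMD satisfies
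\begin{equation}\label{eq:upper}
\|V^*-V^{\pi_T}\|_\infty\le H^2\big[2(2+c)\gamma^{T-1}+7\delta\big].
\end{equation}
The $H^8$ bound for MC-PMD is \cite[Theorem~5.1]{JPR}, which is stated for $c=1$.

We call iteration $k$ \emph{$\zeta$-greedy} if, almost surely,
\[
\max_a\hQ^k(s,a)-\langle\pi_{k+1}(\cdot|s),\hQ^k(s,\cdot)\rangle\le\zeta\qquad\text{for all }s.
\]
The next lemma contains everything that we use about the mirror map.

\begin{lemma}\label{lem:greedy}
Under \eqref{eq:rule}, iteration $k$ is $c\gamma^{2k+1}$-greedy. Moreover, suppose that $\calA=\{a,a'\}$ and $\hQ^k(s,a)-\hQ^k(s,a')\ge g>0$. Then $\pi_{k+1}(a'|s)\le\pi_k(a'|s)$ for every $\eta_k>0$, and $\pi_{k+1}(a'|s)\le\zeta/g$ if iteration $k$ is $\zeta$-greedy.
\end{lemma}

The proof is given in Appendix~\ref{app:useful}.

\paragraph{Conventions.}
From now on $|\calA|=2$, $0<\eps\le1$, and
\[
n=\lceil H\rceil,\qquad \zeta=\eps/H^2,\qquad c_0=2^{-66},\qquad c_1=384^{-2}.
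\]
We assume $H\ge H_0$ for a sufficiently large absolute constant $H_0$. In particular $\gamma\ge0.9$ and $1/3\le\gamma^n\le1/e$. The constants have not been optimized. When only one action is described at a state, the second action is a copy of it. The proofs are unaffected by adding isolated absorbing states to an MDP.

\paragraph{Centered values and coins.}
In Sections~\ref{sec:td} and~\ref{sec:mc} we write $r=\frac12+\bar r$ with $|\bar r|\le\frac12$, and ``reward'' means $\bar r$. Correspondingly, $\bar V^\pi=V^\pi-H/2$ and $\bar Q^\pi=Q^\pi-H/2$. Each MDP has an absorbing state $o$ with reward $0$.

For $0<b\le H/4$, a \emph{coin of size $b$} is an action with reward $0$ that enters one of two paths, each with probability $1/2$. Each path visits $n$ states deterministically and then moves to $o$. The reward is $\rho$ along one path and $-\rho$ along the other, where
\[
\gamma\rho(1-\gamma^n)H=b.
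\]
This gives $\rho\le1/2$. A coin yields the discounted return $\pm b$, so its action value is $0$ under every policy. Coins of equal size share their paths.

\section{Lower bound for TD-PMD}\label{sec:td}

\begin{theorem}[Batch size of TD-PMD]\label{thm:td}
Let $H\ge H_0$, $0<\eps\le1$, $M_Q\le c_0H^6\eps^{-2}$ and $M_V\ge1$. There is a two-action MDP with at most $H^4$ states that has the following property. For every $T\ge4n$, every initialization, every mirror map, and all step sizes that make the last $3n$ iterations $(\eps/H^2)$-greedy, TD-PMD satisfies
\[
\Pr\big[\|V^*-V^{\pi_T}\|_\infty>\eps\big]\ge0.9 .
\]
If $M_V\ge M_Q$, the MDP has $O(H\log H)$ states.
\end{theorem}

Following the shift invariance argument of \cite{LLW}, we measure the critic relative to $o$. Put
\[
W^k(s)=V^k(s)-V^k(o),\qquad \hq^k(s,a)=\hQ^k(s,a)-\tfrac12-\gamma V^k(o).
\]
Then $\hq^k$ and $W^{k+1}$ are the averages of $\bar r+\gamma W^k(s')$ over the selection and evaluation batches. For $k\ge n$, $W^k$ is exact on the coin paths. From then on, each sample of a coin of size $b$ equals $\pm b$ with a new fair sign, whatever $V^0$ was.

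The MDP has three parts. Let $\tau$ be of order $\eps/H^2$, which is a noise level that a coin can produce when $M_Q\le c_0H^6\eps^{-2}$.
\begin{itemize}
\item A \emph{switch} makes the critic at one state fall by a multiple of $\tau$ between two consecutive iterations.
\item An \emph{amplifier} turns this into a fall of order $H\tau$, again between two consecutive iterations.
\item A \emph{trap} turns the second fall into a policy loss of order $H^2\tau$.
\end{itemize}

\subsection{The trap and the switch}

Set $\Delta=4\eps/H=4H\zeta$. A \emph{trap on $x$} is a new state $t$ with two actions. Action $\act{go}$ has reward $0$ and leads to $x$. Action $\act{stay}$ has reward $-\Delta$ and returns to $t$. The critic at $t$ lags one iteration behind the critic at $x$, so a sudden fall at $x$ makes staying look better.

\begin{lemma}[Trap]\label{lem:trap}
Suppose that there is a trap on $x$, that $\bar V^*(x)\ge0$, and that iterations $T-2$ and $T-1$ are $\zeta$-greedy. Outside an event of probability at most $1/(4H)$, the inequalities
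\begin{equation}\label{eq:fall}
W^{T-2}(x)\ge5\Delta,\qquad W^{T-1}(x)\le\Delta
\end{equation}
imply $\|V^*-V^{\pi_T}\|_\infty>\eps$.
\end{lemma}

Let $2\zeta\le\lambda\le1/2$ and $4\lambda\sqrt{M_Q}\le H/4$. A \emph{switch of level $\lambda$} is a state with two actions. Action $\act{safe}$ has reward $\lambda$ and leads to $o$. The other action is a coin of size $4\lambda\sqrt{M_Q}$.

\begin{lemma}[Switch]\label{lem:switch}
Consider $2000$ switches of level $\lambda$. Let $k-1\ge n$, and suppose that iterations $k-1$ and $k$ are $\zeta$-greedy. With probability at least $0.96$, one of the switches $z$ satisfies
\[
W^k(z)\ge\lambda-2\zeta,\qquad W^{k+1}(z)\le2\zeta,\qquad
\max\{|W^k(z)|,|W^{k+1}(z)|\}\le\lambda\big(1+8\sqrt{M_Q/M_V}\big).
\]
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:trap} and~\ref{app:switch}.

\subsection{The amplifier}

No amplifier is needed if one of the batch sizes is at most $c_1H^4\eps^{-2}$. In the remaining case of Theorem~\ref{thm:td},
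\begin{equation}\label{eq:regime}
\min\{M_Q,M_V\}\ge c_1H^4,\qquad M_Q\le H^2M_V,\qquad M_Q\le c_0H^6\eps^{-2}.
\end{equation}
For a sufficiently large absolute constant $C_1$, set
\[
\tau=2^{14}\zeta,\qquad N=\big\lceil C_1(1+M_Q/M_V)\log H\big\rceil .
\]
An \emph{amplifier} with input state $z_0$ has layers $j=1,\dots,n$. Layer $j$ consists of the states $x_{j,1},\dots,x_{j,N}$ and $z_j$.
\begin{itemize}
\item At $x_{j,i}$, action $\act{cont}$ has reward $\tau/128$ and leads to $z_{j-1}$. The other action is a coin of size $\tau\sqrt{M_Q}$.
\item At $z_j$, the reward is $0$ and the next state is uniform on $x_{j,1},\dots,x_{j,N}$.
\end{itemize}
We follow the normalized quantities
\[
u_j^k=\frac1{128}+\frac{\gamma W^k(z_j)}{\tau}.
\]
Thus $\hq^k(x_{j,i},\act{cont})=\tau u_{j-1}^k$, while the estimate of the coin has mean $0$ and standard deviation $\tau$.

When $u_{j-1}^k$ is large, almost every state in layer $j$ continues, and the small rewards add up from layer to layer. When it is small, noise makes a constant fraction of the states choose the coin. The independent evaluation batch then reports, on average, the true value $0$ of that choice. This cancels the reward for continuing.

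\begin{lemma}[Two regimes]\label{lem:layer}
Assume \eqref{eq:regime}. Let iteration $k\ge n$ be $\zeta$-greedy, and write $u=u^k_{j-1}$ and $u'=u_j^{k+2}$. Condition on any history before iteration $k$ for which $|u|\le H^{3/2}$. With probability at least $1-H^{-3}$, all of the following hold:
\begin{enumerate}
\item[\textup{(a)}] $|u'|\le\gamma^2|u|+1$;
\item[\textup{(b)}] if $u\le1/4$, then $u'\le1/4$;
\item[\textup{(c)}] if $u\ge2^{14}$, then $u'\ge\gamma^2u+1/256$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:layer}. Every signal moves up one layer in two iterations. A high input followed by a low input therefore reaches $z_n$ in two consecutive iterations. By then the first has grown to order $H\tau$, while the second is still at most of order $\tau$. Placing a switch at $z_0$ and a trap on $z_n$ gives Theorem~\ref{thm:td}; see Appendix~\ref{app:td}.

\begin{remark}
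The construction shows why a total variance argument cannot improve \eqref{eq:upper}. A trajectory uses at most one coin, and the optimal policy uses none. Nevertheless, the noise of a coin disturbs the selection in every layer along the optimal path.
\end{remark}

\begin{remark}
Theorem~\ref{thm:td} allows $V^0=V^*$ and arbitrarily large $T$ and $M_V$. It also covers some non-adaptive step sizes. For the Euclidean mirror map, $D_h\le1$ on the simplex, so an iteration with $\eta_k\ge H^2/\eps$ is $\zeta$-greedy by the proof of Lemma~\ref{lem:greedy}.
\end{remark}

\subsection{An example with logarithmically many states}

The layers can be folded into a single cycle of length two. The even and odd iterates can then stay in different regimes, so that sampling noise sustains an oscillation of the critic.

\begin{proposition}\label{prop:small}
Let $H\ge H_0$, $0<\eps\le1$, $4n\le T\le H^2$ and $M_Q=M_V\le c_0H^6\eps^{-2}$. There are a two-action MDP with $O(\log H)$ states and a vector $V^0$ with $\|V^0\|_\infty\le H$ that have the following property. If all iterations of TD-PMD are $(\eps/H^2)$-greedy, then $\|V^*-V^{\pi_T}\|_\infty>\eps$ with probability at least $0.9$.
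\end{proposition}

The proof is in Appendix~\ref{app:small}. Since \eqref{eq:rule} only bounds $\eta_k$ from below, such step sizes are allowed for every $c$.

\section{Lower bound for MC-PMD}\label{sec:mc}

\begin{theorem}[Batch size of MC-PMD]\label{thm:mc}
Let $H\ge H_0$, $0<\eps\le1$ and $M\le c_0H^6\eps^{-2}$. There is a two-action MDP with $O(H\log H)$ states that has the following property. For all $T,L\ge15n$, every initial policy, every mirror map, and all step sizes that make the last $3n$ iterations $(\eps/H^2)$-greedy, MC-PMD satisfies
\[
\Pr\big[\|V^*-V^{\pi_T}\|_\infty>\eps\big]\ge0.9 .
\]
\end{theorem}

MC-PMD has no lagging critic, so the trap is not available. Instead we use the fact that all states are updated at once. A state may start moving to a neighbor in the same iteration in which the neighbor's policy becomes worse.

A \emph{flicker state} $y$ with parameters $(d,b)$ has actions $\act{good}$ and $\act{bad}$, with rewards $0$ and $-d$. Both return to $y$ with probability $\gamma$. Otherwise they lead to a state $w$ whose action is a coin of size $b$. Hence
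\begin{equation}\label{eq:flicker}
\bar V^\pi(y)=-\pi(\act{bad}|y)\,D,\qquad D=\frac d{1-\gamma^2}\in[Hd/2,\,Hd].
\end{equation}
We say that $y$ \emph{flips at $k$} if $\pi_k(\act{bad}|y)\le\zeta/d$ and $\pi_{k+1}(\act{bad}|y)\ge1-\zeta/d$.

\begin{lemma}\label{lem:flicker}
Let $L>2n$ and $b\ge\max\{Hd,\,12d\sqrt M\}$. Suppose that iterations $k-1$ and $k$ are $\zeta$-greedy. Among $N$ flicker states with parameters $(d,b)$, the number that flip at $k$ stochastically dominates $\mathrm{Bin}(N,1/576)$.
\end{lemma}

Noise of size $d$ thus changes values by about $Hd$. We arrange $n$ layers in which continuing earns a small multiple of $Hd$, and the alternative is to move to a flicker state. The flips cancel this gain in every layer, and the total loss is of order $H^2d$. Appendix~\ref{app:mc} contains the proofs of Lemma~\ref{lem:flicker} and Theorem~\ref{thm:mc}.

\section{Sample complexity under a generative model}\label{sec:total}

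It remains to exclude short runs and short rollouts. The following bound is in the spirit of \cite[Theorem~4.2]{JPR}.

\begin{proposition}\label{prop:iter}
Put $\ell=T$ for TD-PMD and $\ell=\min\{T+1,L\}$ for MC-PMD. Suppose that $\gamma^\ell H>3\eps$. There are a deterministic two-action MDP with $\ell+2$ states and an initialization such that, for all positive step sizes, $\|V^*-V^{\pi_T}\|_\infty>\eps$ with probability at least $0.9$. For TD-PMD the initialization is $V^0=0$ with uniform $\pi_0$.
\end{proposition}

Fix $\gamma$, $\eps$, $|\calS|$, a mirror map, and any method of choosing step sizes that obeys \eqref{eq:rule}. Call a choice of $(T,M_Q,M_V)$, or of $(T,M,L)$, \emph{sufficient} if $\pi_T$ is $\eps$-optimal with probability at least $1/2$ on every two-action MDP with $|\calS|$ states. As in the upper bounds, this is required for every $\pi_0$ of full support and, for TD-PMD, every $V^0$ with $\|V^0\|_\infty\le H$. Let $\mathcal N_{\rm TD}$ and $\mathcal N_{\rm MC}$ be the smallest numbers of samples used by a sufficient choice.

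\begin{theorem}[Exact horizon exponents]\label{thm:main}
There are absolute constants $c_2,C_2>0$ with the following property. If
\[
H\ge H_0,\qquad 0<\eps\le\frac{10^{-5}}{\max\{1,c\}},\qquad |\calS|\ge H^4+H\log(1/\eps),
\]
then
\[
c_2\frac{|\calS|H^7}{\eps^2}\log\frac H\eps\ \le\ \mathcal N_{\rm TD}\ \le\ C_2\frac{|\calS|H^7}{\eps^2}\log\frac H\eps\,\log|\calS|,
\qquad
\mathcal N_{\rm MC}\ \ge\ c_2\frac{|\calS|H^8}{\eps^2}\log\frac H\eps .
\]
Consequently, $\mathcal N_{\rm MC}/\mathcal N_{\rm TD}=\Omega(H/\log|\calS|)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:total}. The upper bound on $\mathcal N_{\rm TD}$ is that of \cite{LLW}. For $c=1$, the lower bound on $\mathcal N_{\rm MC}$ matches \cite[Theorem~5.1]{JPR} up to logarithmic factors.

\begin{remark}
The lower bound for TD-PMD remains valid if the guarantee is required only for $V^0=0$ and uniform $\pi_0$. Indeed, Proposition~\ref{prop:iter} uses this initialization, and Theorem~\ref{thm:td} holds for all initializations.
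\end{remark}

\section{Conclusion and future work}\label{sec:concl}

With adaptive step sizes and fixed batch sizes, the worst-case horizon exponents of TD-PMD and MC-PMD are $7$ and $8$. Unbiased sampling noise can be amplified as strongly as adversarial error, so a better general guarantee requires a change to the algorithm or to its schedule.

Our results do not cover small step sizes, with which the policy averages the noise over many iterations. They also do not cover the variant Q-TD-PMD of \cite{LLW}. That variant selects and evaluates actions with the same estimate, which removes the cancellation behind Lemma~\ref{lem:layer}(b). It would also be of interest to determine the exponents when the number of states stays bounded as $H$ grows.

\begin{thebibliography}{99}

\bibitem{AMK} M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
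\emph{Machine Learning}, 91:325--349, 2013.

\bibitem{BK} A.~Barua and S.~Khodadadian.
Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound.
arXiv:2611.28628, 2026.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{CT} G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{CLSW} Q.~Chen, W.~Li, Y.~Sun, and K.~Wei.
Fast regularized policy mirror descent with one-step TD updates.
arXiv:2609.39837, 2026.

\bibitem{JPR} E.~Johnson, C.~Pike-Burke, and P.~Rebeschini.
Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{Kozuno} T.~Kozuno et al.
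KL-entropy-regularized RL with a generative model is minimax optimal.
arXiv:2205.14211, 2022.

\bibitem{Lan} G.~Lan.
Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes.
\emph{Mathematical Programming}, 198:1059--1106, 2023.

\bibitem{LS} B.~Lesner and B.~Scherrer.
Tight performance bounds for approximate modified policy iteration with non-stationary policies.
arXiv:1304.5610, 2013.

\bibitem{LCCWC} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi.
Is Q-learning minimax optimal? A tight sample complexity analysis.
arXiv:2102.06548, 2021.

\bibitem{LCLW} W.~Li, H.~Chen, J.~Liu, and K.~Wei.
Policy mirror descent with temporal difference learning: Sample complexity under online Markov data.
arXiv:2512.24056.

\bibitem{LLW} J.~Liu, W.~Li, and K.~Wei.
On the convergence of policy mirror descent with temporal difference evaluation.
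arXiv:2509.18822, 2025.

\bibitem{Ren} Z.~Ren, G.~Zhu, H.~Hu, B.~Han, J.~Chen, and C.~Zhang.
On the estimation bias in double Q-learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{SL} B.~Scherrer and B.~Lesner.
On the use of non-stationary policies for stationary infinite-horizon Markov decision processes.
In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem{SY} S.~P. Singh and R.~C. Yee.
An upper bound on the loss from approximate optimal-value functions.
\emph{Machine Learning}, 16:227--233, 1994.

\bibitem{vH} H.~van Hasselt.
Double Q-learning.
In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{XX} S.~Xi and T.~Xie.
Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.
arXiv:2612.22753, 2026.

\bibitem{Xiao} L.~Xiao.
On the convergence rates of policy gradient methods.
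\emph{Journal of Machine Learning Research}, 23(282):1--36, 2022.

\end{thebibliography}

\appendix

\section{Useful lemmas}\label{app:useful}

We use Hoeffding's inequality in the following form. If $Y$ is the average of $m$ independent variables with values in $[-B,B]$, then
\begin{equation}\label{eq:hoeffding}
\Pr\big[|Y-\E Y|>v\big]\le2\exp\big(-mv^2/(2B^2)\big).
\end{equation}
A \emph{normalized sign sum} is a variable $X=m^{-1/2}\sum_{i=1}^m\sigma_i$, where the $\sigma_i$ are independent fair signs.

\begin{lemma}\label{lem:anti}
Let $Z_1,\dots,Z_m$ be i.i.d.\ and symmetric, with variance $\sigma^2>0$ and $\E Z_1^4\le K\sigma^4$ for some $K\ge3$. Then
\[
\Pr\Big[\sum_iZ_i\ge\frac{\sigma\sqrt m}2\Big]\ge\frac9{32K}.
\]
Every normalized sign sum satisfies $\Pr[X\ge1/2]\ge3/32$ and $\E e^{X^2/4}\le\sqrt2$.
\end{lemma}

\begin{proof}
For $S=\sum_iZ_i$ we have $\E S^4=m\E Z_1^4+3m(m-1)\sigma^4\le Km^2\sigma^4$. The Paley--Zygmund inequality gives $\Pr[S^2\ge m\sigma^2/4]\ge9/(16K)$, and symmetry gives the first claim. For signs, take $K=3$. Finally, $\E e^{vX}\le e^{v^2/2}$ for all real $v$. With an independent standard normal variable $g$, we get $\E e^{X^2/4}=\E e^{gX/\sqrt2}\le\E e^{g^2/4}=\sqrt2$.
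\end{proof}

An adaptive step size can create dependence between disjoint parts of an MDP. The next lemma shows that this does not matter here.

\begin{lemma}\label{lem:thin}
Suppose that $J$ items undergo $m$ successive tests. Given everything before test $t$, suppose that the items which have passed all earlier tests pass this one independently, each with probability at least $p_t$. Then the number passing all tests stochastically dominates $\mathrm{Bin}(J,\prod_tp_t)$.
\end{lemma}

\begin{proof}
If an item passes test $t$, and its conditional probability of passing was $p\ge p_t$, retain it with probability $p_t/p$, using new independent randomness. At each stage the items retained so far are then retained independently with probability exactly $p_t$. The final number is binomial, and it is at most the number that pass all tests.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
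Fix a state and omit it from the notation. The three-point inequality \cite{CT,Xiao} gives, for every $p\in\Delta(\calA)$,
\[
\eta_k\langle\pi_{k+1}-p,\hQ^k\rangle\ge D_h(\pi_{k+1},\pi_k)+D_h(p,\pi_{k+1})-D_h(p,\pi_k).
\]
With $p=\widehat\pi_k$ we obtain
\[
\max_a\hQ^k(a)-\langle\pi_{k+1},\hQ^k\rangle\le D_h(\widehat\pi_k,\pi_k)/\eta_k,
\]
which is at most $c\gamma^{2k+1}$ under \eqref{eq:rule}. With $p=\pi_k$ we obtain $\langle\pi_{k+1}-\pi_k,\hQ^k\rangle\ge0$. For two actions this means $\pi_{k+1}(a')\le\pi_k(a')$. Finally, $\max_a\hQ^k(a)-\langle\pi_{k+1},\hQ^k\rangle\ge g\,\pi_{k+1}(a')$, which gives the last claim.
\end{proof}

\section{Proofs for results in Section~\ref{sec:td}}

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

Both actions at $t$ are deterministic. Hence every evaluation sample at $t$ in iteration $T-2$ equals one of the two numbers $\hq^{T-2}(t,\cdot)$. The variable $\max_a\hq^{T-2}(t,a)-W^{T-1}(t)$ is therefore nonnegative, and its mean is at most $\zeta$. By Markov's inequality, outside an event of probability at most $\zeta/\Delta=1/(4H)$,
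\[
W^{T-1}(t)\ge\gamma W^{T-2}(x)-\Delta .
\]
If \eqref{eq:fall} also holds, then
\[
\hq^{T-1}(t,\act{stay})-\hq^{T-1}(t,\act{go})=-\Delta+\gamma W^{T-1}(t)-\gamma W^{T-1}(x)\ge(5\gamma^2-3)\Delta\ge\Delta .
\]
Lemma~\ref{lem:greedy} gives $p:=\pi_T(\act{go}|t)\le1/(4H)$.

Since $\bar V^*(t)\ge\gamma\bar V^*(x)\ge0$, we have
\[
V^*(t)-Q^*(t,\act{stay})=\Delta+(1-\gamma)\bar V^*(t)\ge\Delta .
\]
The loss $\Lambda=V^*(t)-V^{\pi_T}(t)$ therefore satisfies $\Lambda\ge(1-p)(\Delta+\gamma\Lambda)$. Consequently,
\[
\Lambda\ge\frac{(1-p)\Delta}{1/H+p}\ge\frac35H\Delta>\eps .
\]

\subsection{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

Consider one switch $z$ in an iteration $m\in\{k-1,k\}$. The estimate of $\act{safe}$ is $\lambda$. The estimate of the coin is $4\lambda X$, where $X$ is a normalized sign sum. Let $f$ be the fraction of the evaluation samples at $z$ that use the coin. Then
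\[
W^{m+1}(z)=\lambda(1-f)+Y,
\]
where $Y$ is the contribution of the coin samples. Given the sampled actions, $Y$ is symmetric and has second moment at most $16\lambda^2M_Q/M_V$. Put $B=8\lambda\sqrt{M_Q/M_V}$. By Chebyshev's inequality and symmetry, each of the events $Y\in[0,B]$ and $Y\in[-B,0]$ has conditional probability at least $3/8$.

Apply four tests, one for each batch.
\begin{enumerate}
\item In the selection batch of iteration $k-1$, require $X\le0$. This has probability at least $1/2$, and it implies $\pi_k(\act{coin}|z)\le\zeta/\lambda$.
\item In the following evaluation batch, require $\lambda f\le2\zeta$ and $Y\in[0,B]$. By Markov's inequality this has probability at least $\frac12\cdot\frac38$.
\item In the selection batch of iteration $k$, require $X\ge1/2$. This has probability at least $3/32$, and it implies $\pi_{k+1}(\act{safe}|z)\le\zeta/\lambda$.
\item In the following evaluation batch, require $\lambda(1-f)\le2\zeta$ and $Y\in[-B,0]$. This has probability at least $\frac12\cdot\frac38$.
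\end{enumerate}
A switch that passes all four tests satisfies the stated inequalities. The product of the four probability bounds is $27/16384$. By Lemma~\ref{lem:thin}, the probability that no switch passes is at most $\exp(-2000\cdot27/16384)<0.04$.

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

Put $\theta=2^{-10}$, so that $\zeta\le\theta\tau$. Write $x_i=x_{j,i}$, $p_i=\pi_{k+1}(\act{cont}|x_i)$ and $\bar p=N^{-1}\sum_ip_i$. The two estimates at $x_i$ are $\tau u$ and $\tau X_i$, where $X_1,\dots,X_N$ are independent normalized sign sums.

\paragraph{The selection batch of iteration $k$.}
Except with probability $e^{-N/512}+e^{-N/2}$,
\begin{equation}\label{eq:selection}
\#\{i:X_i\ge1/2\}\ge\frac N{16},\qquad \frac1N\sum_iX_i^2\le4 .
\end{equation}
The first inequality follows from Lemma~\ref{lem:anti} and Hoeffding's inequality for indicators. For the second, Lemma~\ref{lem:anti} and Markov's inequality give $\Pr[\sum_iX_i^2>4N]\le e^{-N}2^{N/2}$.

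\paragraph{The evaluation batch of iteration $k$.}
Condition on the selection batch and on $\pi_{k+1}$, and write
\[
W^{k+1}(x_i)/\tau=p_iu+\xi_i .
\]
After division by $\tau$, each evaluation sample at $x_i$ equals $u$ or $\pm\sqrt{M_Q}$, and has mean $p_iu$. By \eqref{eq:regime}, $|u|\le H^{3/2}\le\sqrt{M_Q}$. Thus \eqref{eq:hoeffding} gives
\[
\Pr\Big[\Big|\frac1N\sum_i\xi_i\Big|>\frac\theta2\Big]\le2\exp\Big(-\frac{N M_V\theta^2}{8M_Q}\Big)
\]
and
\[
\Pr\big[\max_i|\xi_i|>H^{3/2}\big]\le2N\exp\Big(-\frac{M_VH^3}{2M_Q}\Big)\le2Ne^{-H/2}.
\]

\paragraph{The evaluation batch of iteration $k+1$.}
Suppose that neither of the last two events occurs. Then $W^{k+2}(z_j)/(\gamma\tau)$ is the average of $M_V$ uniform draws from the numbers $p_iu+\xi_i$, all of which lie in $[-2H^{3/2},2H^{3/2}]$. It differs from its mean by more than $\theta/2$ with probability at most
\[
2\exp\Big(-\frac{M_V\theta^2}{32H^3}\Big)\le2\exp\Big(-\frac{c_1\theta^2H}{32}\Big).
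\]

Recall that $N=O(H^2\log H)$. If $C_1$ and then $H_0$ are chosen large enough, the exceptional probabilities above add up to at most $H^{-3}$. Outside the exceptional events, \eqref{eq:selection} holds and
\begin{equation}\label{eq:layer}
u'=\frac1{128}+\gamma^2(\bar pu+\xi),\qquad|\xi|\le\theta .
\end{equation}

\paragraph{The three conclusions.}
Claim (a) follows at once from \eqref{eq:layer}.

Suppose that $u\le1/4$. If $X_i\ge1/2$, the estimate of the coin leads by at least $\tau/4$, so $p_i\le4\theta$. Hence $\bar p\le15/16+4\theta$, and
\[
u'\le\frac1{128}+\frac{15}{64}+2\theta=\frac{250}{1024}<\frac14 .
\]
This proves (b).

Suppose that $u\ge2^{14}$. If $X_i\le u/2$, then $(1-p_i)u\le2\theta$ by Lemma~\ref{lem:greedy}. Otherwise $(1-p_i)u\le u\le4X_i^2/u$. Averaging over $i$ and using \eqref{eq:selection},
\[
(1-\bar p)u\le2\theta+16/u\le3\theta .
\]
Therefore $u'\ge\gamma^2u+1/128-4\theta=\gamma^2u+1/256$. This proves (c).

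\subsection{Proof of Theorem~\ref{thm:td}}\label{app:td}

In each of three cases we take $2000$ copies of a component with an output state $x$, and we put a trap on every output. Each output satisfies $\bar V^*(x)\ge0$, because coins have value $0$. We show that some output satisfies \eqref{eq:fall} with probability at least $0.95$. Lemma~\ref{lem:trap} and a union bound then give a loss above $\eps$ with probability at least $0.95-500/H\ge0.9$.

\paragraph{Case 1: $M_Q\le c_1H^4\eps^{-2}$.}
The component is a single switch of level $\lambda=6\Delta$. Its coin has size $96\eps\sqrt{M_Q}/H\le H/4$. Since $2\zeta\le\Delta$, Lemma~\ref{lem:switch} with $k=T-2$ gives \eqref{eq:fall}.

\paragraph{Case 2: $M_V\le c_1H^4\eps^{-2}$.}
The component is a single state $x$ whose action is a coin of size $10\Delta\sqrt{M_V}\le H/4$. The variables $W^{T-2}(x)/(10\Delta)$ and $W^{T-1}(x)/(10\Delta)$ are independent normalized sign sums. Each copy therefore satisfies \eqref{eq:fall} with probability at least $3/64$, independently of the others.

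\paragraph{Case 3: both batch sizes exceed $c_1H^4\eps^{-2}$.}
Now \eqref{eq:regime} holds. The component is an amplifier with output $z_n$, whose input $z_0$ is a switch of level $\lambda=2^{15}\tau$. The largest coin has size $2^{31}\zeta\sqrt{M_Q}\le H/4$. All rewards outside the coin paths are $O(1/H)$, so the MDP is well defined.

Let $k_0=T-2-2n$. Then $k_0-1\ge T-3n\ge n$, so all iterations used below are $\zeta$-greedy and have exact coins. In each copy, consider the sequences
\[
A_j=u_j^{k_0+2j},\qquad B_j=u_j^{k_0+1+2j}\qquad(0\le j\le n).
\]
Call a step of either sequence \emph{faulty} if its input has absolute value at most $H^{3/2}$ and one of the conclusions of Lemma~\ref{lem:layer} fails. The probability that some copy has a faulty step is at most $4000nH^{-3}\le0.01$. By Lemma~\ref{lem:switch} with $k=k_0$, with probability at least $0.96$ some copy has
\[
A_0\ge2^{14},\qquad B_0\le\frac14,\qquad \max\{|A_0|,|B_0|\}\le1+2^{15}(1+8H).
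\]
So with probability at least $0.95$ there is such a copy and no step is faulty. Fix that copy.

By (a) and induction, $|A_j|$ and $|B_j|$ are at most $1+2^{15}(1+8H)+n\le H^{3/2}$ for all $j$. By (b), $B_n\le1/4$. Since $(1-\gamma^2)2^{14}\le1/256$, conclusion (c) keeps $A_j\ge2^{14}$ for all $j$. It then gives
\[
A_n\ge\frac1{256}\cdot\frac{1-\gamma^{2n}}{1-\gamma^2}\ge\frac{(1-e^{-2})H}{512}\ge\frac H{600}+\frac1{128}.
\]
Returning to the unnormalized values,
\[
W^{T-2}(z_n)\ge\frac{\tau H}{600}\ge20H\zeta=5\Delta,\qquad
W^{T-1}(z_n)\le\frac\tau{4\gamma}\le\Delta .
\]
This is \eqref{eq:fall}.

Cases 1 and 2 use $O(H)$ states. Case 3 uses $O(nN)=O(H(1+M_Q/M_V)\log H)$ states. By \eqref{eq:regime} this is $O(H^3\log H)$, hence at most $H^4$. It is $O(H\log H)$ when $M_V\ge M_Q$.

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}

Take $V^0(o)=0$, so that $V^0=W^0$, and set all entries not specified below to $0$. Replace the two paths of a coin of size $b$ by two absorbing states. Give them the rewards $\pm b/(\gamma H)$ and the initial values $\pm b/\gamma$. The values $W^k$ at these states never change, so the coin is exact from iteration $0$.

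If $M_V\le c_1H^4\eps^{-2}$, Case 2 above now uses $O(1)$ states and proves the claim.

Otherwise \eqref{eq:regime} holds and $N=O(\log H)$. Take one amplifier layer, identify $z_0$ and $z_1$ as a single state $z$, and put a trap on $z$. Let $u^k=1/128+\gamma W^k(z)/\tau$. The proof of Lemma~\ref{lem:layer} applies without change to each pair $(u^k,u^{k+2})$.

Give all the states $x_{1,i}$ the same initial value. Then $W^1(z)=\gamma W^0(x_{1,1})$, so both $u^0$ and $u^1$ can be prescribed. Let the one whose index has the parity of $T$ be $2^{14}$, and let the other be $0$. This initialization satisfies $\|V^0\|_\infty\le H$.

Except with probability $TH^{-3}\le1/H$, no step is faulty. In that case (a) keeps $|u^k|\le H$ for all $k$. Conclusion (b) gives $u^{T-1}\le1/4$. At least $n$ applications of (c) give $u^{T-2}\ge H/600+1/128$. As in Case 3, \eqref{eq:fall} follows, and Lemma~\ref{lem:trap} completes the proof.

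\section{Proofs for results in Section~\ref{sec:mc}}\label{app:mc}

In this appendix, returns are computed with $\bar r$, and $\hq^k=\hQ^k-(1-\gamma^L)H/2$ is their average.

\subsection{Proof of Lemma~\ref{lem:flicker}}

Fix an iteration and condition on the past. Let $G$ be the return of a rollout from $(y,\act{good})$. The return from $(y,\act{bad})$ has the law of $G-d$. Hence
\[
\hq(y,\act{good})-\hq(y,\act{bad})=d+\frac1M\sum_{i=1}^MZ_i,
\]
where each $Z_i$ is the difference of two independent copies of $G$. The $Z_i$ are i.i.d.\ and symmetric.

Write $G=-F+\sigma U$. Here $F\in[0,Hd]$ is the discounted cost paid at $y$, $U\in[0,b]$ is the magnitude of the discounted coin payoff, and $\sigma$ is a fair sign independent of $(F,U)$. It follows that $|Z_i|\le Hd+2b\le3b$.

The rollout reaches $w$ by time $n$ with probability $1-\gamma^n\ge1/2$. In that case the whole coin payoff is collected before time $L$, and $U\ge\gamma^nb\ge b/3$. Thus
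\[
\E Z_i^2\ge2\E U^2\ge b^2/9,\qquad \E Z_i^4\le9b^2\,\E Z_i^2\le81(\E Z_i^2)^2 .
\]
By symmetry, $\act{good}$ leads by at least $d$ with probability at least $1/2$. By Lemma~\ref{lem:anti}, with probability at least $1/288$ the average of the $Z_i$ is at most $-b/(6\sqrt M)\le-2d$. In that event $\act{bad}$ leads by at least $d$.

If the first event occurs in iteration $k-1$ and the second in iteration $k$, then $y$ flips at $k$ by Lemma~\ref{lem:greedy}. Lemma~\ref{lem:thin} completes the proof.

\subsection{Proof of Theorem~\ref{thm:mc}}

\paragraph{Case 1: $M\le c_1H^4\eps^{-2}$.}
Take $2000$ flicker states with $d=8\eps/H$ and $b=H/4$. Lemma~\ref{lem:flicker} applies, so one of them flips at $T-1$ with probability at least $1-e^{-2000/576}>0.9$. By \eqref{eq:flicker}, the loss at that state is at least $D/2\ge Hd/4=2\eps$.

\paragraph{Case 2: $M>c_1H^4\eps^{-2}$.}
For a sufficiently large absolute constant $C_3$, set
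\[
d=10^5\zeta,\qquad b=12d\sqrt M,\qquad\kappa=10^{-4},\qquad N=\lceil C_3\log H\rceil .
\]
The bounds on $M$ give $Hd\le b\le H/4$.

Layer $0$ is a single state with reward $-4\kappa D$ that leads to $o$. For $1\le j\le n$, layer $j$ consists of states $x_{j,1},\dots,x_{j,N}$. Each $x_{j,i}$ has its own flicker state $y_{j,i}$ with parameters $(d,b)$, and has two actions:
\begin{itemize}
\item $\act{side}$ has reward $0$ and leads to $y_{j,i}$;
\item $\act{cont}$ has reward $\kappa D$ and leads to a uniformly chosen state of layer $j-1$.
\end{itemize}
The MDP has $O(H\log H)$ states, and all rewards outside the coin paths are $O(1/H)$. The policy that always continues shows that
\begin{equation}\label{eq:opt}
\bar V^*(x_{n,i})\ge\kappa D(1-\gamma^n)H-4\kappa D\ge\frac{\kappa DH}2\ge\frac{\kappa dH^2}4>\eps .
\end{equation}

\paragraph{Two events of high probability.}
We claim that, with probability $1-O(1/H)$, the following hold for all $T-n\le k\le T-1$ and $1\le j\le n$:
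\begin{enumerate}
\item[(I)] at least $N/1000$ of the states $y_{j,1},\dots,y_{j,N}$ flip at $k$;
\item[(II)] $|\hq^k(x_{j,i},a)-\bar Q^{\pi_k}(x_{j,i},a)|\le\kappa D/4$ for all $i$ and $a$.
\end{enumerate}
By Lemma~\ref{lem:flicker} and Hoeffding's inequality, (I) fails for a given pair $(j,k)$ with probability at most $H^{-3}$ when $C_3$ is large. There are $n^2$ such pairs.

For (II), consider first the truncation bias. A rollout has left the layers after time $n$, and the rewards on the coin paths have mean zero at each time. The bias is therefore at most
\[
d\sum_{t\ge L}\gamma^t=Hd\gamma^L\le2e^{-15}D\le\kappa D/8 .
\]
Next, since $\sqrt M\ge H^2/384$, the absolute value of a return is at most
\[
(n+4)\kappa D+Hd+b\le H^2d+b\le396\,d\sqrt M .
\]
Also $\kappa D/8\ge\kappa Hd/16$. By \eqref{eq:hoeffding}, an estimate differs from its mean by more than $\kappa D/8$ with probability $e^{-\Omega(H^2)}$. A union bound over the $O(H^2\log H)$ estimates proves the claim.

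\paragraph{Induction over the layers.}
Assume (I) and (II). Let $m_j^k$ be the average of $\bar V^{\pi_k}$ over layer $j$. We show that
\begin{equation}\label{eq:mc-ind}
m_j^k\le-4\kappa D\qquad\text{for }0\le j\le n\text{ and }T-n+j\le k\le T .
\end{equation}
For $j=0$ this holds by construction. Suppose that it holds for $j-1$, and let $T-n+j-1\le k\le T-1$. Under both $\pi_k$ and $\pi_{k+1}$, the value of $\act{cont}$ in layer $j$ is at most
\[
\kappa D-4\gamma\kappa D\le-2\kappa D .
\]
The value of $\act{side}$ is never positive. Hence $\bar V^{\pi_{k+1}}(x_{j,i})\le0$ for every $i$.

Now suppose that $y_{j,i}$ flips at $k$. By \eqref{eq:flicker},
\[
\bar Q^{\pi_k}(x_{j,i},\act{side})\ge-10^{-5}D\ge-\kappa D/4 .
\]
By (II), the estimate of $\act{side}$ leads that of $\act{cont}$ by at least $\kappa D$. Therefore $\pi_{k+1}(\act{side}|x_{j,i})\ge1-\zeta/(\kappa D)\ge0.9$. The flip also gives $\bar V^{\pi_{k+1}}(y_{j,i})\le-(1-10^{-5})D$. Together these imply $\bar V^{\pi_{k+1}}(x_{j,i})\le-D/2$.

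By (I), it follows that $m_j^{k+1}\le-D/2000\le-4\kappa D$, which proves \eqref{eq:mc-ind}. In particular, $\bar V^{\pi_T}(x_{n,i})\le0$ for some $i$. By \eqref{eq:opt}, the loss at that state exceeds $\eps$.

\section{Proofs for results in Section~\ref{sec:total}}\label{app:total}

\subsection{Proof of Proposition~\ref{prop:iter}}

In this proof the rewards are not centered. The states $s_0$ and $o$ are absorbing, with rewards $1$ and $0$. At $s_i$, for $1\le i\le\ell$, action $\act{go}$ has reward $0$ and leads to $s_{i-1}$. Action $\act{quit}$ has reward $\eps$ and leads to $o$. Since $V^*(s_\ell)\ge\gamma^\ell H$, every policy with $\pi(\act{go}|s_\ell)\le1/2$ loses at least $(\gamma^\ell H-\eps)/2>\eps$ at $s_\ell$. It remains to show that $\pi_T$ is such a policy.

\paragraph{TD-PMD.}
Start from $V^0=0$ and the uniform policy. By induction, $V^k(o)=0$, and $V^k(s_i)\le\eps$ for $i\ge k$. Since $\ell=T$, for every $k<T$ we have
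\[
\hQ^k(s_\ell,\act{go})\le\gamma\eps<\eps=\hQ^k(s_\ell,\act{quit}).
\]
Lemma~\ref{lem:greedy} gives $\pi_T(\act{go}|s_\ell)\le1/2$.

\paragraph{MC-PMD.}
Let $\pi_0(\act{go}|s_i)=p:=1/(10TM\ell)$ for all $i$. The estimate of $\act{quit}$ always equals $\eps$.

If $\ell=L$, a rollout from $(s_\ell,\act{go})$ ends before it collects any reward at $s_0$. Its return is at most $\gamma\eps$, so $\pi_T(\act{go}|s_\ell)\le p$ by Lemma~\ref{lem:greedy}.

If $\ell=T+1$, suppose that $\pi_k(\act{go}|s_i)\le p$ for all $i\ge k+1$. This is true for $k=0$. Except with probability at most $\ell Mp$, every rollout from a pair $(s_i,\act{go})$ with $i\ge k+2$ quits at $s_{i-1}$. The corresponding estimates are then at most $\gamma\eps$, and the hypothesis extends to $k+1$. A union bound over the $T$ iterations gives $\pi_T(\act{go}|s_\ell)\le p$ with probability at least $0.9$.

\subsection{Proof of Theorem~\ref{thm:main}}

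Consider a sufficient choice of parameters for either algorithm. If $\gamma^\ell H>3\eps$, then $\ell+2\le H\log(H/\eps)+2\le|\calS|$. Proposition~\ref{prop:iter}, with isolated states added, would then contradict sufficiency. Hence $\gamma^T\le4\eps/H$, and for MC-PMD also $\gamma^L\le4\eps/H$. Since $\log(1/\gamma)\le1/(H-1)$, both $T$ and, where it applies, $L$ are at least
\begin{equation}\label{eq:length}
(H-1)\log\frac H{4\eps}\ \ge\ \max\Big\{15n,\ \frac H2\log\frac H\eps\Big\}.
\end{equation}
For $k\ge T-3n$, the bound $\gamma^{-n}\le3$ and the assumption $c\eps\le10^{-5}$ give
\[
c\gamma^{2k+1}\le c\,\gamma^{2T}\gamma^{-6n}\le16\cdot3^6\,\frac{c\eps^2}{H^2}\le\frac\eps{H^2}.
\]
By Lemma~\ref{lem:greedy}, the last $3n$ iterations are $\zeta$-greedy on every MDP. Theorems~\ref{thm:td} and~\ref{thm:mc} now force $M_Q>c_0H^6\eps^{-2}$ and $M>c_0H^6\eps^{-2}$, respectively. The two algorithms use at least $2|\calS|TM_Q$ and $2|\calS|TLM$ samples, so \eqref{eq:length} gives both lower bounds.

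For the upper bound, apply \eqref{eq:upper} with $\alpha=1/2$, $\delta=\eps/(14H^2)$ and
\[
T=1+\Big\lceil H\log\frac{4(2+c)H^2}{\eps}\Big\rceil .
\]
Since $c\le1/\eps$, we have $T=O(H\log(H/\eps))=O(|\calS|)$. Batch sizes $M_Q=M_V=O(H^6\eps^{-2}\log|\calS|)$ are therefore sufficient, which gives the stated bound on $\mathcal N_{\rm TD}$.

\end{document}
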